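# Order of Convergence for Truncated Iterated Projections Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steihaug proved that sparse and symmetric secant updates computed by truncated iterated projections give a locally and superlinearly convergent inexact quasi-Newton method. We keep his assumptions: a sparse symmetric Jacobian, nonsingular and Hölder continuous at the solution, and good starting data. We show that the residuals his method permits can be chosen so that the iterates converge with Q-order greater than one and the matrices converge to the Jacobian. This holds for each of his three iterations, every symmetric pattern containing the diagonal, and every fixed positive number of projections per update. Each step uses one function value and one secant pair. For Marwil's iteration the order has a lower bound greater than one that depends only on the Hölder exponent and the largest number of nonzeros in a row. With zero residuals the order can equal one.

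**Keywords:** Sparse and symmetric secant updates, inexact quasi-Newton methods, Q-order

## 1. Introduction

We wish to compute a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a sparse and symmetric Jacobian. Let $K$ be a symmetric set of index pairs that contains the diagonal, and let $\mathcal S$ be the space of symmetric matrices that vanish outside $K$. We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm, and $|E|$ for the largest modulus of an element of $E$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

Our assumptions throughout are those of Steihaug [16]:

1. $F(x^*)=0$, and $F$ is continuously differentiable on $\Omega=\{x:\|x-x^*\|<R\}$.
2. $F'(x)\in\mathcal S$ on $\Omega$, and $J=F'(x^*)$ is nonsingular.
3. $|F'(x)-J|\le L\|x-x^*\|^p$ on $\Omega$, where $0<p\le1$.

For $s\ne0$ let $Q(y,s)=\{B:Bs=y\}$, and let $P_{\mathcal X}$ be the Frobenius projection onto an affine space $\mathcal X$. One *iterated projection* is the map

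$$B\mapsto P_{\mathcal S}\,P_{\mathcal A\cap Q(y,s)}B. \tag{1.2}$$

Three choices of $\mathcal A$ are studied in [16].

* **Method I** (Marwil [12]): the matrices that vanish outside $K$. The inner projection is Schubert's update.
* **Method II** (Powell): the symmetric matrices. The inner projection is the Powell symmetric Broyden update.
* **Method III**: all matrices. The inner projection is Broyden's update.

Repeating (1.2) indefinitely gives the least change sparse and symmetric update [3, 12, 17]. Stopping early gives the following algorithm.

> Given $x_0$ and $B_0\in\mathcal S$
>
> FOR $k=0,1,2,\dots$ DO
>
> Choose $s_k$ with
> $$\|B_ks_k+F(x_k)\|_2\le\eta_k\|F(x_k)\|_2 \tag{1.3}$$
> Put $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$
>
> Obtain $B_{k+1}$ from $B_k$ by $m_k\ge1$ applications of (1.2) with $(y_k,s_k)$

Fix $0<\eta<1$. We call $(x_0,B_0)$ *admissible* if every run with $\eta_k\le\eta$ remains in $\Omega$, converges at least linearly to $x^*$, and has nonsingular $B_k$ with $\|B_k\|$ and $\|B_k^{-1}\|$ bounded. Steihaug [16, Theorems 3.3 and 3.5] proved that all starting pairs near $(x^*,J)$ are admissible, and that the convergence is superlinear if $\eta_k\to0$.

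Later work has supplied error bounds of the form $\exp(-Ck\log k)$ for dense secant methods [7, 10] and for a method that preserves sparsity and symmetry [6]. Such bounds do not give an order above one. We ask whether algorithm (1.3) can have an order above one while $m_k$ stays fixed. Here *Q-order $t$* means that $\|x_{k+1}-x^*\|/\|x_k-x^*\|^t$ eventually lies between two positive constants.

In Section 2 we show that truncated updates along a suitable finite list of directions remove the initial matrix error exactly, although the individual updates need not satisfy their secant equations.

In Section 3 we fit these directions into the tolerance (1.3). The main result, Theorem 3.2, gives a rule for the steps that attains an explicit Q-order $t>1$ from every admissible start. It covers every constant $m_k=m\ge1$. For Method I, the order stays away from one as $n$ grows if the number of nonzeros per row is bounded. Some rule for the steps is necessary, since Theorem 3.4 shows that exact steps can give order one.

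## 2. Truncated Least Change Updates

Put $e_k=x_k-x^*$, $E_k=B_k-J$ and

$$M_k=\int_0^1F'(x_k+\sigma s_k)\,d\sigma,\qquad \mu_k=|M_k-J|.$$

If $x_k,x_{k+1}\in\Omega$, then $M_k\in\mathcal S\cap Q(y_k,s_k)$ and

$$\mu_k\le L\max\{\|e_k\|,\|e_{k+1}\|\}^p. \tag{2.1}$$

Let $T_s$ be the restriction of $P_{\mathcal S}P_{\mathcal A\cap Q(0,s)}$ to $\mathcal S$. Translating (1.2) by $M_k$ gives

$$B_{k+1}-M_k=T_{s_k}^{m_k}(B_k-M_k). \tag{2.2}$$

Let $K_i=\{j:(i,j)\in K\}$. In Method I, $T_s$ first projects row $i$ of $E$, viewed as a vector indexed by $K_i$, onto the orthogonal complement of the restriction of $s$ to $K_i$. It then takes the symmetric part. With $u=s/\|s\|_2$, Methods II and III have, respectively,

$$T_sE=P_{\mathcal S}\big[(I-uu^T)E(I-uu^T)\big],\qquad T_sE=P_{\mathcal S}\big[E(I-uu^T)\big]. \tag{2.3}$$

The first bound in the next lemma is from [16, Lemma 2.2].

**Lemma 2.1:** For $E\in\mathcal S$ and $m\ge1$,

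$$\max\left\{\frac{\|Es\|_2^2}{\|s\|_2^2},\ \|E-T_s^mE\|_F^2\right\}\le\|E\|_F^2-\|T_s^mE\|_F^2 .$$

**Proof.** The map $T_s$ is the compression of an orthogonal projection to $\mathcal S$. It is therefore self-adjoint with eigenvalues $\lambda\in[0,1]$, and the second bound follows from $(1-\lambda^m)^2\le1-\lambda^{2m}$.

Let $\hat E=P_{\mathcal A\cap Q(0,s)}E$. Then $\|T_s^mE\|_F\le\|\hat E\|_F$ and $\hat Es=0$. The first bound follows from

$$\|E\|_F^2-\|\hat E\|_F^2=\|E-\hat E\|_F^2\ge\|Es\|_2^2/\|s\|_2^2. \qquad∎$$

For Method I, partition $\{1,\dots,n\}$ into nonempty classes $C_1,\dots,C_c$ so that each $K_i$ meets each class at most once. This is the column grouping of Curtis, Powell and Reid [1]. If each row has at most $\Delta$ off-diagonal positions, an index shares a row with at most $\Delta^2$ others, so a greedy choice gives $c\le\Delta^2+1$. For a band matrix, $c$ can be taken to be at most the number of diagonals.

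For Methods II and III we take $c=n$, with one index in each class. In all three cases $\|E\|\le c|E|$ on $\mathcal S$.

Let $\mathbf 1_a$ be the indicator vector of $C_a$. We call $a<b$ a *linked pair* if $K$ meets $C_a\times C_b$.

**Lemma 2.2:** Let the support of $s$ be exactly $C_a$. Then $T_s$ sets $E_{jj}$ to zero for $j\in C_a$. It multiplies each off-diagonal element with an index in $C_a$ by $1/2$ in Methods I and III, and by $0$ in Method II. The other elements are unchanged.

**Proof.** In Method I the restriction of $s$ to $K_i$ is zero or a multiple of a coordinate vector. Hence the row projections set the columns in $C_a$ to zero and change nothing else. No off-diagonal position in $K$ has both indices in $C_a$, so symmetrization gives the factor $1/2$. For Methods II and III use (2.3), where $u$ is a coordinate vector up to sign. ∎

In Methods I and III these steps only shrink the off-diagonal errors. A pair of steps of another kind removes them.

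**Lemma 2.3:** Consider Method I or III, a linked pair $a<b$, and $m\ge1$. Put $T_\pm=T_{\mathbf 1_a\pm\mathbf 1_b}$ and $V=T_-^mT_+^m$. Then

$$|T_\pm^mE|\le2|E|,\qquad |VE|\le|E|.$$

Moreover, $V$ multiplies each off-diagonal element by a number in $[0,1]$, and this number is zero on $C_a\times C_b$.

**Proof.** Let $u_\pm=(1,\pm1)^T/\sqrt2$ and $P_\pm=u_\pm u_\pm^T$. The inner projection changes only columns in $C_a\cup C_b$. If $K_i$ contains both $j\in C_a$ and $l\in C_b$, it multiplies $(E_{ij},E_{il})$ by $I-P_\pm$. We identify each element with its transpose and divide the elements into disjoint groups.

(i) Let $(j,l)\in K$ with $j\in C_a$ and $l\in C_b$. The principal block $X$ on $\{j,l\}$ is mapped by $T_\pm$ to $X-\frac12(XP_\pm+P_\pm X)$. In the basis $u_+,u_-$, this sets one diagonal element to zero, keeps the other, and halves the off-diagonal element. Thus $V$ maps $X$ to

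$$4^{-m}(u_+^TXu_-)(u_+u_-^T+u_-u_+^T)=4^{-m}\,\frac{E_{jj}-E_{ll}}2\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

(ii) Let $i\notin C_a\cup C_b$, and let $K_i$ contain $j\in C_a$ and $l\in C_b$. The inner projection leaves column $i$ unchanged, so $T_\pm$ multiplies $(E_{ij},E_{il})$ by $I-\frac12P_\pm$. Thus $V$ multiplies this pair by

$$(P_-+2^{-m}P_+)(P_++2^{-m}P_-)=2^{-m}I.$$

(iii) Each remaining element is multiplied by a scalar under $T_\pm$. The scalar is $1$ if neither index is in $C_a\cup C_b$. If exactly one index is, the scalar is $1/2$ in Method I and $3/4$ in Method III. It is $0$ for a remaining diagonal element with index in $C_a\cup C_b$.

These formulas prove the statements about $V$. Finally, $T_\pm$ maps each group to itself without increasing its Frobenius norm, and a group has at most four elements. This gives the factor $2$. ∎

We call the vector $\mathbf 1_a$ a *single*, and the two consecutive vectors $\mathbf 1_a+\mathbf 1_b,\ \mathbf 1_a-\mathbf 1_b$ a *double*. Let $N$ be the number of linked pairs in Methods I and III, and put $N=0$ in Method II.

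Fix an integer $r\ge1$. A *round* consists of $\lceil N/r\rceil$ doubles followed by the singles $\mathbf 1_1,\dots,\mathbf 1_c$. The doubles run cyclically through the linked pairs, continuing from one round to the next. Successive rounds form the *schedule* $d_1,d_2,\dots$. Put

$$\ell=c+2\lceil N/r\rceil,\qquad w=\begin{cases}(r+1)\ell&\text{if }N>0,\\ \ell&\text{if }N=0.\end{cases} \tag{2.4}$$

Any $\ell$ consecutive terms of the schedule include every single.

We say that the steps *follow the schedule* if two conditions hold:

* At a single, $s_k$ has the same support as $d_k$.
* At a double, each $s_k$ is a nonzero multiple of $d_k$, and the two updates use the same number of projections.

**Lemma 2.4:** Let $x_1,\dots,x_k\in\Omega$, and let $s_1,\dots,s_{k-1}$ follow the schedule. Then

$$|E_k|\le4|E_1|+8\sum_{j=1}^{k-1}\mu_j, \tag{2.5}$$

and, if $k>w$,

$$|E_k|\le8\sum_{j=k-w}^{k-1}\mu_j. \tag{2.6}$$

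**Proof.** Put $U_j=T_{s_j}^{m_j}$, $\Pi_j=U_{k-1}\cdots U_j$ and $\Pi_k=I$. By (2.2), $E_{j+1}=U_jE_j+(I-U_j)(M_j-J)$. Hence, for $1\le i\le k$,

$$E_k=\Pi_iE_i+\sum_{j=i}^{k-1}(\Pi_{j+1}-\Pi_j)(M_j-J). \tag{2.7}$$

The product $\Pi_j$ consists of singles, complete doubles, and at most one half of a double at each end. Lemmas 2.2 and 2.3 give $|\Pi_jE|\le4|E|$. Taking $i=1$ proves (2.5).

For (2.6) it suffices to show that $\Pi_{k-w}=0$. If $N=0$, then either we use Method II or $K$ is diagonal. The product contains every single, and it vanishes by Lemma 2.2.

If $N>0$, the product contains $r$ consecutive complete rounds, and these contain a double for every linked pair. Singles and complete doubles act on each off-diagonal element by a scalar, so an off-diagonal element that has become zero stays zero. After the last double of these rounds the matrix is therefore diagonal. The $c$ singles that come next make it zero. ∎

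The lemma places no condition on the nonzero values of a step at a single. We will use these values to move toward the solution.

## 3. Sparse and Symmetric Updates with Scheduled Steps

Let $t>1$ be the unique solution of

$$t^w(t^\ell-1)=p. \tag{3.1}$$

Given $x_0$, $B_0$ and $0<\rho\le1/8$, define

$$z_k=-B_k^{-1}F(x_k),\qquad h_0=\|z_0\|,\qquad h_{k+1}=\rho^{\,t^k}h_k,\qquad v_k=\sum_{j\ge k}h_jd_j\quad(k\ge1).$$

The vectors $v_k$ are known once $h_0$ is known. We aim $x_k$ at $x^*+v_k$, so that the quasi-Newton step from $x_k$ is close to $-h_kd_k$. With $D_a=\operatorname{diag}(\mathbf 1_a)$, the steps are

$$s_k=\begin{cases}z_0+v_1&\text{if }k=0,\\ -h_kd_k&\text{if }d_k\text{ belongs to a double},\\ D_a(z_k+v_{k+1})&\text{if }d_k\text{ is the single }\mathbf 1_a.\end{cases} \tag{3.2}$$

In Theorems 3.1 and 3.2 the integers $m_k\ge1$ are arbitrary, except that they must agree on the two steps of each double.

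We record some properties of the lengths $h_k$. With $\gamma=\rho^{1/(t-1)}$ we have $h_k=h_0\gamma^{t^k-1}$, and so

$$h_{k+1}=\rho\,h_0^{1-t}h_k^t. \tag{3.3}$$

By (3.1), the ratio $\lambda_k=h_{k+\ell}/h_k$ equals $\gamma^{p\,t^{k-w}}$. Therefore

$$\lambda_k\ge\gamma^p\quad(k\le w),\qquad h_{k-w}^p=(h_0/\gamma)^p\lambda_k\quad(k\ge w),\qquad \lambda_k=(\gamma h_k/h_0)^{t^\ell-1}. \tag{3.4}$$

The first update is not on the schedule. Let $\kappa\ge1$ satisfy $|T_s^{m_0}E|\le\kappa|E|$ for all $s\neq0$ and $E\in\mathcal S$. Lemma 2.1 always allows $\kappa=n$. In Method I we may also take $\kappa=c^{m_0/2}$, because a row has at most $c$ elements and its projection does not increase its Euclidean norm.

**Theorem 3.1:** There are $\varepsilon,\delta>0$, depending only on $p,L,R,\|J^{-1}\|,c,\ell,w,\rho$ and $\kappa$, with the following property. If $0<\|e_0\|\le\varepsilon$, $B_0\in\mathcal S$ and $|E_0|\le\delta$, then the steps (3.2) are well defined, and

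$$h_k/2\le\|e_k\|\le2h_k\qquad(k\ge0), \tag{3.5}$$

$$\|s_k+h_kd_k\|\le h_k/2\qquad(k\ge1), \tag{3.6}$$

$$\|B_ks_k+F(x_k)\|\le23\,\|J\|\,\|J^{-1}\|\,\rho^{\,t^k}\|F(x_k)\|\qquad(k\ge0), \tag{3.7}$$

$$|E_k|\le8wL(2h_{k-w})^p\qquad(k>w). \tag{3.8}$$

**Proof.** Put $\beta=\|J^{-1}\|$ and $\alpha=1/(64\beta c)$. Choose $\varepsilon$ and $\delta$ so that

$$4\varepsilon<R,\qquad 4\kappa\delta+(4\kappa+4+8w)L(4\varepsilon)^p\le\alpha\gamma^p. \tag{3.9}$$

Let $g_k=e_k+z_k$ be the error that an exact step would leave. With $\bar M_k=\int_0^1F'(x^*+\sigma e_k)\,d\sigma$ we have $F(x_k)=\bar M_ke_k$, and so $g_k=B_k^{-1}(B_k-\bar M_k)e_k$. Suppose that $x_k\in\Omega$ and

$$|E_k|\le\alpha\lambda_k,\qquad L\|e_k\|^p\le\alpha\lambda_k. \tag{3.10}$$

Then $\|E_k\|\le1/(64\beta)$. Hence $B_k$ is nonsingular, $\|B_k^{-1}\|\le2\beta$, $\|B_k\|\le2\|J\|$, and

$$\|g_k\|\le2\beta c\cdot2\alpha\lambda_k\|e_k\|=\lambda_k\|e_k\|/16. \tag{3.11}$$

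If (3.5) also holds at $k$, this gives

$$\|g_k\|\le h_{k+\ell}/8. \tag{3.12}$$

We prove (3.5), (3.6) and (3.10) by induction. At $k=0$, (3.10) follows from (3.4) and (3.9). Then (3.11) shows that $h_0=\|g_0-e_0\|$ differs from $\|e_0\|$ by at most $\|e_0\|/16$. This proves (3.5) at $k=0$ and gives $h_0\le2\varepsilon$.

Let $k\ge1$ and assume the claims at all earlier indices. Put $f_j=e_j-v_j$. By (3.2), $f_1=g_0$. A step of a double gives $f_{j+1}=f_j$. A step at the single $\mathbf 1_a$ gives

$$f_{j+1}=D_ag_j+(I-D_a)f_j.$$

Every single occurs among any $\ell$ consecutive terms. So each component of $f_k$ equals the same component of some $g_j$ with $\max\{0,k-\ell\}\le j<k$. By (3.12),

$$\|f_k\|\le h_k/8.$$

Also $\|v_k-h_kd_k\|\le\sum_{j>k}h_j\le h_k/7$ and $\|d_k\|=1$. This proves (3.5) at $k$. In particular $x_k\in\Omega$ and $x_k\ne x_{k-1}$, so $B_k$ is defined.

By (2.1), $\mu_j\le L(2h_j)^p$ for $j<k$. By (2.2), $|E_1|\le\kappa\delta+(\kappa+1)\mu_0$. By (3.2) and (3.6), the steps $s_1,\dots,s_{k-1}$ follow the schedule. If $k\le w$, then (2.5), (3.9) and (3.4) give

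$$|E_k|\le\alpha\gamma^p\le\alpha\lambda_k.$$

If $k>w$, then (2.6) gives (3.8), and

$$8wL(2h_{k-w})^p=8wL(2h_0)^p\gamma^{-p}\lambda_k\le\alpha\lambda_k.$$

The quantity $L\|e_k\|^p$ is at most $L(4\varepsilon)^p$ in the first case and at most $L(2h_{k-w})^p$ in the second. So (3.10) and (3.12) hold at $k$.

At a double, (3.6) is immediate. At the single $\mathbf 1_a$ we have $s_k+h_kd_k=D_a(g_k-f_k)$, which has norm at most $h_k/4$. The induction is complete.

Finally, $B_ks_k+F(x_k)=B_k(e_{k+1}-g_k)$ has norm at most $\frac{17}4\|J\|h_{k+1}$, while

$$\|F(x_k)\|\ge\frac{\|z_k\|}{2\beta}\ge\frac{3h_k}{16\beta}.$$

Dividing gives (3.7). ∎

For Method I this theorem is uniform in the dimension. Fix $p,r,\rho,m_0$ and bounds on $c$, $L$, $1/R$ and $\|J^{-1}\|$. Then one pair $\varepsilon,\delta$ serves for all $n$, and the conditions on $x_0$ and $B_0$ are elementwise. By (3.5), the error is reduced by a factor $\omega$ in $O(\log\log(1/\omega))$ steps as $\omega\to0$, with a constant independent of $n$.

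The neighborhood (3.9) may be much smaller than that of [16]. The following rule removes this loss, and it needs no constants of the problem. Let $I_i$ be the $i$th column of the identity. Every step taken is followed by the update in (1.3), and $(x,B)$ denotes the current pair.

> FOR $\nu=1,2,\dots$ DO
>
> *Sweep.* For $i=1,\dots,n$, take one step with $Bs=-F(x)+\eta\|F(x)\|_2I_i$, and then one step with $Bs=-F(x)$.
>
> *Attempt.* Let $2^j$ be the largest power of two dividing $\nu$, and put $\rho=2^{-3-j}$. Start (3.2) afresh from the current pair. Continue as long as each proposed step satisfies (1.3) with $\eta_k=\eta$ and, after the first step, (3.6). A step that fails is discarded and ends the attempt.

Neither test uses $F$ at the proposed point. So each step taken costs one function value, and a discarded step costs none.

**Theorem 3.2:** Consider Method I, II or III under Assumptions 1–3. Let $0<\eta<1$, let $(x_0,B_0)$ be admissible, and choose the steps by the rule above. Let $m_k\ge1$ agree on the two steps of each double. Then either $x_k=x^*$ for some $k$, or $\{x_k\}$ converges to $x^*$ with the Q-order $t$ given by (3.1), and

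$$|B_k-J|=O\big(\|x_k-x^*\|^{t^\ell-1}\big),\qquad \|B_ks_k+F(x_k)\|=O\big(\|F(x_k)\|^t\big). \tag{3.13}$$

**Proof.** Suppose the run does not terminate, and write $F_k=F(x_k)$. Every step satisfies (1.3) with $\eta_k=\eta$. By admissibility, $B_k$ and $B_k^{-1}$ are bounded and $\sum\mu_k<\infty$. Also

$$(1-\eta)\|F_k\|_2\le\|B_ks_k\|_2\le(1+\eta)\|F_k\|_2 .$$

Hence $\|s_k\|$, $\|F_k\|$ and $\|e_k\|$ are within constant factors of each other for large $k$.

Apply Lemma 2.1 to $B_k-M_k$ and use (2.2). Both $\|y_k-B_ks_k\|_2^2/\|s_k\|_2^2$ and $\|B_{k+1}-B_k\|_F^2$ are at most

$$\|B_k-M_k\|_F^2-\|B_{k+1}-M_k\|_F^2=\|E_k\|_F^2-\|E_{k+1}\|_F^2+O(\mu_k).$$

Summing over $k$, as in [16], we obtain

$$y_k-B_ks_k=o(\|F_k\|),\qquad E_ks_k=o(\|F_k\|),\qquad B_{k+1}-B_k\to0. \tag{3.14}$$

We claim that some attempt never ends. Otherwise there are infinitely many sweeps. Fix $i$, and let $k$ run through the indices of the first of the two steps for $i$ in successive sweeps. Then

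$$F_{k+1}=\eta\|F_k\|_2I_i+(y_k-B_ks_k),$$

so $F_{k+1}/\|F_{k+1}\|_2\to I_i$. The next step satisfies $Js_{k+1}=-F_{k+1}-E_{k+1}s_{k+1}$. Therefore

$$s_{k+1}/\|F_{k+1}\|_2\to-J^{-1}I_i .$$

Since $E_{k+1}$ is bounded, (3.14) gives $E_{k+1}J^{-1}I_i\to0$.

A sweep has $2n$ steps, and successive matrices differ by $o(1)$. So the matrix error $E$ at the end of a sweep satisfies $EJ^{-1}I_i\to0$ for every $i$. The starting pairs of the attempts thus converge to $(x^*,J)$.

Choose $\rho=2^{-3-j}$ with $23\sqrt n\,\|J\|\|J^{-1}\|\rho\le\eta$. This value is used for infinitely many $\nu$. Theorem 3.1, with $\kappa=n$, applies to all sufficiently late attempts that use it. By (3.6) and (3.7), such an attempt passes every test. This contradiction proves the claim.

Now number the steps from the start of the attempt that never ends. By (3.6), its steps from $s_1$ on follow the schedule and satisfy $h_k/2\le\|s_k\|\le3h_k/2$. Hence $\|e_k\|$ and $\|F_k\|$ are within constant factors of $h_k$ for large $k$, and (3.3) gives Q-order $t$.

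By (2.1), (2.6) and (3.4),

$$|E_k|+\mu_k=O(h_{k-w}^p)=O(\lambda_k)=O\big(h_k^{t^\ell-1}\big).$$

Consequently

$$B_ks_k+F_k=F_{k+1}+(B_k-M_k)s_k=O(h_{k+1}+\lambda_kh_k)=O(h_k^t).$$

This proves (3.13). ∎

To evaluate the order, let $\tau_j>1$ solve $\tau^j(\tau-1)=p$.

**Corollary 3.3:** The order in Theorems 3.1 and 3.2 satisfies the following.

(a) For Method I with $r=1$, $t\ge(1+p/3)^{1/c^2}$, where we may take $c\le\Delta^2+1$. With $r=\lceil c/\log c\rceil$ and $p$ fixed,

$$t\ge1+(1-o(1))\frac{\log c}{c^2}\qquad(c\to\infty).$$

(b) For Method II, $t=\big(\tfrac12(1+\sqrt{1+4p}\,)\big)^{1/n}$.

(c) For Method III with $r=1$, $t\ge(1+p/3)^{1/\#K}$.

**Proof.** By (2.4) and (3.1), $t^\ell=\tau_{r+1}$ if $N>0$, and $t^\ell=\tau_1\ge\tau_{r+1}$ if $N=0$. This gives (b).

Since $(1+p/3)^2p/3<p$, we have $\tau_2>1+p/3$. For $r=1$, $\ell=c+2N$. This is at most $c^2$ in Method I and equals $\#K$ in Method III, which gives (c) and the first bound in (a).

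For fixed $0<\theta<1$ and $\tau=j^{\theta/j}$, we have $\tau^j(\tau-1)\to0$ as $j\to\infty$. Thus $\log\tau_j\ge(1-o(1))(\log j)/j$. For $r=\lceil c/\log c\rceil$ we have $\ell\le c\log c+c+2$. The second bound in (a) now follows from $t-1\ge\log t\ge(\log\tau_{r+1})/\ell$. ∎

For example, take a tridiagonal Jacobian with $n\ge4$ and $p=1$. Method I with $c=N=r=3$ has $\ell=5$ and $t=\tau_4^{1/5}>1.057$, even with one iterated projection per update.

We know of no earlier order above one for these truncated updates. For the dense Broyden method with exact steps and $p=1$, Gay [4] proved $2n$-step quadratic convergence, and hence R-order at least $2^{1/(2n)}$. Part (b) gives the larger value $(1.618\ldots)^{1/n}$ as a Q-order, with scheduled steps. For BFGS with exact line searches the Q-order can equal one [11]. Rodomanov and Nesterov [15] obtain errors $\exp(-Ck^2)$, and Kumada, Marumo and Takeda [8] obtain doubly exponential convergence. Both use dense updates and information from the true Hessian.

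Sparse difference methods [1, 14] and successive column correction [9] spend extra function values to obtain an order above one. Their order per function value can exceed ours, and we make no claim of greater efficiency. Our orders are close to one, and our conclusions are asymptotic.

Several ingredients have precedents. Powell [13] directed some steps for the benefit of the matrix, and our sweep is a version of that idea. Dembo, Eisenstat and Steihaug [2] related the order of the inexact Newton method to the size of its residuals. Gould, Orban, Sartenaer and Toint [5] obtain Q-rates for Newton's method by following a perturbed path to the solution. What is added here is the exact cancellation in Lemmas 2.3 and 2.4 and its realization within (1.3).

The last theorem explains three restrictions in the results above.

**Theorem 3.4:**

(a) For each method and each constant $m_k=m$, there are a pattern and a linear problem in two variables, with starts arbitrarily near $(x^*,J)$, for which exact steps give $\log\|e_k\|\sim-\frac12mk^2\log2$. These runs have R-order one.

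(b) Consider Method II or III with any pattern, $F$ affine and $B_0=J+\delta I$, $\delta>0$. After a total of $q$ iterated projections along any steps,

$$|B-J|\ge\delta\big(1-\sqrt{q/n}\,\big).$$

(c) Consider Method I with the full pattern and finite $m_j\ge1$. If $T_{s_q}^{m_q}\cdots T_{s_1}^{m_1}=0$, then $q\ge n(n+1)/2$.

**Proof.** (a) Let $F(x)=Jx$ and $B_0=(1+\xi_0)J$ with $\xi_0>0$. For Methods I and III take the full pattern, $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and $x_0\neq0$ parallel to $(1,0)^T$. For Method II take the diagonal pattern, $J=I$, and $x_0\ne0$ parallel to $(1,1)^T$. In each case $T_{x_0}J=J/2$, by Lemma 2.2 or (2.3). By induction,

$$B_k=(1+\xi_k)J,\qquad \xi_k=2^{-mk}\xi_0,\qquad x_{k+1}=\frac{\xi_k}{1+\xi_k}\,x_k .$$

Taking logarithms and summing gives the claim.

(b) By (2.3), one iterated projection subtracts $u^TEu$ from the trace of $E=B-J$. By Lemma 2.1, the squares of these numbers sum to at most $\|E_0\|_F^2=n\delta^2$. By the Cauchy–Schwarz inequality, the final trace is at least $n\delta-\delta\sqrt{qn}$. Divide by $n$.

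(c) Here $T_sE=E-\frac12(Euu^T+uu^TE)$. This map is self-adjoint, and its kernel is spanned by $uu^T$. Each factor $T_{s_j}^{m_j}$ therefore lowers the rank of the product by at most one, while $\dim\mathcal S=n(n+1)/2$. ∎

By part (a), Theorem 3.2 cannot hold for all steps allowed by (1.3). By part (b), the uniformity in $n$ of the matrix convergence in Theorem 3.1 cannot extend to Methods II and III with bounded $m_k$. By part (c), on the full pattern the $n^2$ steps of a round of Method I with $r=1$ are within a factor of two of the shortest list that removes every initial error.

Theorem 3.2 also covers the untruncated update of Marwil and Toint, which is Method I with $m_k=\infty$. Lemma 2.1 passes to the limit, and by Lemma 2.2 a single then removes all errors in the rows and columns of its class. No doubles are needed, so the same proofs apply with $\ell=w=c$ and $\kappa=n$. They give the Q-order $\big(\tfrac12(1+\sqrt{1+4p}\,)\big)^{1/c}$.
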